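\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\begin{document}
\title[Nonconvex feasibility: A short convergence proof]
{Nonconvex set intersection problems:\\
A short proof of linear convergence\\ for super-regular sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common point of several closed sets can be sought by projecting onto
the sets, and then onto a polyhedron built from the halfspaces and
hyperplanes that these projections define. Pang showed that this strategy
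converges locally at a linear rate for super-regular sets with linearly
regular intersection. We give a short, self-contained proof of his
theorem. We measure the error due to nonconvexity against the length of
the path traced in one iteration. A full iteration then satisfies a
Fej\'er inequality with no error term, and the theorem follows from this
inequality. The proof also gives a better rate, and shows that every
iteration reduces the distance to the limit by a fixed factor.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $K_1,\dots,K_m$ be closed subsets of $\R^n$ with a common point.
We are concerned with the \emph{Set Intersection Problem}
\begin{equation}
\mbox{(SIP):}\quad\mbox{Compute a point of }K:=\bigcap_{l=1}^m K_l,
\end{equation}
where each $K_l$ is accessed through its projection. Applying these
projections in turn gives the \emph{Method of Alternating Projections}
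(MAP), for which \cite{BB96} is a standard survey.

\subsection{The convex case}

When $K_l$ is convex, projecting an outside point onto it also yields a
halfspace that contains $K$. The supporting halfspace and quadratic
programming (SHQP) strategy of \cite{Pan15a} stores such halfspaces and
projects onto their intersection by solving a quadratic program (QP).
Since the polyhedra contain $K$, the classical analysis of
\cite{GPR67,BB96} is available: each step lowers the squared distance to
any point of $K$ by at least the squared length of the step.

\subsection{The nonconvex case}

Without convexity, the halfspaces may cut off points of $K$. Lewis, Luke
and Malick \cite{LLM09} introduced super-regularity, which limits this
effect, and used it to prove local linear convergence of the MAP for two
sets. Pang \cite{Pan15b} extended the SHQP strategy to super-regular
sets, with hyperplanes replacing halfspaces for manifolds. His main
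convergence result, \cite[Theorem 3.8]{Pan15b}, is the subject of this
paper.

His proof shifts the halfspaces so that they contain $K$ locally, and
then merges them into one halfspace. The merging lemma is proved with
Carath\'eodory's theorem, a linear program over slabs and a QR
factorization. Long and short steps are estimated separately, and the
estimates are passed to an abstract convergence lemma.

We know of no other proof. The closest related analyses are those of
Hesse and Luke \cite{HL13} and Dao and Phan \cite{DP19}, where each step
satisfies a Fej\'er inequality up to a factor slightly larger than one.
In particular, \cite[Lemmas 4.1, 4.3 and 4.4]{DP19} accumulate these
factors over a cycle of operators and deduce R-linear convergence. These
lemmas take the inequality for one step as a hypothesis, so they leave
the QP step, with its reuse of earlier halfspaces, to be analyzed.

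\subsection{Contributions of this paper}

Our proof rests on two observations. The first is that complementary
slackness gives an identity for a QP step, \eqref{eq:identity}, to which
the definition of super-regularity applies term by term. No halfspace is
shifted or merged, and hyperplanes need no separate argument. The second
is that the path length $L$ of one iteration is the right unit for the
errors. The $m$ steps together gain at least $L^2/m$ in squared distance,
and nonconvexity costs at most $L^2/(2m)$. There are no cases to
distinguish and no expansion factors to carry into the rate.

Section \ref{sec:prelim} collects the regularity notions, and Section
\ref{sec:main} proves the theorem under its original hypotheses. We
include proofs that the QPs are feasible and that the intermediate points
stay near the solution, both of which are left implicit in \cite{Pan15b}.
Section \ref{sec:newton} is a supplement on the superlinear convergence
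claimed in \cite[Theorem 4.5]{Pan15b}, whose statement needs a
correction. We do not treat the different algorithm of
\cite[Section 5]{Pan15b}.

Several ingredients are borrowed. The idea of controlling a combination
of halfspaces by the constant $\eta$ below is from
\cite[Lemma 3.6]{Pan15b}. A bound on QP multipliers by the step length
appears for smooth constraints in \cite[proof of Theorem 4.4]{DL18}.
Summing over a cycle with the Cauchy--Schwarz inequality is classical
\cite{GPR67,BB96,DP19}, and bounding a path length by a telescoping sum
is familiar from descent methods \cite{ABRS10}.

\subsection{Notation}

We write $d(x,C)$ for the distance from $x$ to $C$, and $P_C(x)$ for the
set of points of $C$ nearest to $x$. Balls $\B(x,r)$ are closed.

\section{Preliminaries}\label{sec:prelim}

Let $C\subset\R^n$ be closed and let $p\in C$. A \emph{regular normal} at
$p$ is a vector $v$ with $\langle v,z-p\rangle\le o(\|z-p\|)$ for
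$z\in C$. The \emph{limiting normal cone} $N_C(p)$ consists of the limits
of regular normals at points of $C$ tending to $p$. The mapping $N_C$ has
closed graph, and $y-p\in N_C(p)$ whenever $p\in P_C(y)$; see
\cite[Chapter 6]{RW98}. Beyond these two facts, we use only Farkas' lemma
and the optimality conditions of convex programming.

\begin{defn}(Super-regularity \cite{LLM09})
The set $C$ is \emph{super-regular} at $x^*\in C$ if each $\delta>0$
admits a neighborhood $V$ of $x^*$ with
\begin{equation}\label{eq:super}
\langle v,z-p\rangle\le\delta\|v\|\|z-p\|
\quad\mbox{for all }z,p\in C\cap V\mbox{ and }v\in N_C(p).
\end{equation}
\end{defn}

\begin{rem}(Manifolds)
Following \cite{Pan15b}, a \emph{manifold} means a super-regular set $C$
with $N_C(p)=-N_C(p)$ for all $p\in C$.
\end{rem}

\begin{defn}(Regularity of the intersection)
For $x^*\in K$, let
\[
\eta:=\min\Big\{\Big\|\sum_{l=1}^m v_l\Big\|:
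v_l\in N_{K_l}(x^*),\ \sum_{l=1}^m\|v_l\|=1\Big\},
\]
where $\min\emptyset=\infty$. The sets have \emph{linearly regular
intersection} at $x^*$ if $\eta>0$. By compactness, this says that
vectors $v_l\in N_{K_l}(x^*)$ sum to zero only when they all vanish. The
\emph{local metric inequality} holds at $x^*$ with constant $\beta\ge1$
if
\begin{equation}\label{eq:metric}
d(x,K)\le\beta\max_l d(x,K_l)\quad\mbox{for all }x\mbox{ near }x^*.
\end{equation}
\end{defn}

The next lemma is known; see \cite{Kru06} and
\cite[Proposition 2.4 and Fact 2.5]{DP19}. Part (b) is quoted without
proof in \cite{Pan15b}. For completeness we prove it, by the usual
penalization argument from the theory of metric regularity \cite{Iof00}.

\begin{lem}\label{lem:normals}(Consequences of $\eta>0$)
Suppose $\kappa\ge1$ and $\kappa\eta>1$.
\begin{itemize}
\item[(a)] There is a neighborhood $V$ of $x^*$ such that
\begin{equation}\label{eq:normals}
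\sum_l\|v_l\|<\kappa\Big\|\sum_l v_l\Big\|
\end{equation}
whenever $p_l\in K_l\cap V$ and the vectors $v_l\in N_{K_l}(p_l)$ are not
all zero. Here $l$ may range over any subset of $\{1,\dots,m\}$.
\item[(b)] The local metric inequality holds at $x^*$ with constant
$\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For missing indices, put $p_l=x^*$ and $v_l=0$. If no $V$ works, take
counterexamples with $p_l\to x^*$, scaled so that $\sum_l\|v_l\|=1$. A
convergent subsequence gives $\eta\le1/\kappa$, a contradiction.

(b) Let $f:=\max_l d(\cdot,K_l)$, let $y$ minimize the continuous
coercive function $\|\cdot-x\|+\kappa f$, and choose
$p_l\in P_{K_l}(y)$. Then
\[
\|p_l-x\|\le\|y-x\|+\kappa f(y)\le\kappa f(x)\le\kappa\|x-x^*\|.
\]
So all $p_l$ lie in $V$ when $x$ is near $x^*$, and it suffices to show
that $f(y)=0$. The convex function
$\|\cdot-x\|+\kappa\max_l\|\cdot-p_l\|$ lies above the function just
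minimized and agrees with it at $y$, so $0$ is a subgradient of it at
$y$. If $f(y)>0$, it follows that some convex combination of the unit
normals $(y-p_l)/f(y)$, over those $l$ with $\|y-p_l\|=f(y)$, has norm at
most $1/\kappa$. This contradicts (a).
\end{proof}

\section{Local linear convergence for the super-regular SIP}
\label{sec:main}

We first recall \cite[Algorithm 3.1]{Pan15b}. Given $y\in\R^n$ and
$p\in P_{K_l}(y)$, put $a:=y-p$. The \emph{cut} for $K_l$ generated at
$y$, with \emph{base point} $p$ and \emph{normal} $a$, is
\[
H:=\begin{cases}
\{u:\langle a,u-p\rangle=0\}&\mbox{if }K_l\mbox{ is a manifold},\\
\{u:\langle a,u-p\rangle\le0\}&\mbox{otherwise}.
\end{cases}
\]
In both cases, and also when $a=0$ and $H=\R^n$, we have
\begin{equation}\label{eq:cut}
d(y,H)=\|a\|=d(y,K_l).
\end{equation}

\begin{algorithm}\label{alg:basic}(Pang's basic algorithm)
Start from $x_0\in\R^n$. For $i=0,1,\dots$, obtain $x_{i+1}$ from $x_i$
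as follows.
\begin{itemize}
\item[01] Put $y_0=x_i$, and choose sets $S_1,\dots,S_m$, possibly empty,
with union $\{1,\dots,m\}$.
\item[02] For $j=1,\dots,m$:
\item[03] \quad For each $l\in S_j$, generate a cut for $K_l$ at
$y_{j-1}$.
\item[04] \quad Let $F_j$ be the intersection of these cuts with any
selection of cuts generated earlier in this iteration, such that at most
one cut is used for each $l$. (If no cut is used, $F_j=\R^n$.)
\item[05] \quad Put $y_j=P_{F_j}(y_{j-1})$.
\item[06] Put $x_{i+1}=y_m$.
\end{itemize}
\end{algorithm}

\begin{rem}(Special cases)
Taking $S_j=\{j\}$ and reusing no cuts gives the MAP. Taking
$S_1=\{1,\dots,m\}$, with the other $S_j$ empty and no cuts reused, gives
the \emph{mass projection} algorithm of \cite{Pan15b}.
\end{rem}

The following lemma is all that we need to know about the QP in line 05.

\begin{lem}\label{lem:step}(One QP step)
Let $\kappa$ and $V$ be as in Lemma \ref{lem:normals}. Let $F$ be an
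intersection of cuts, at most one for each $l$, with base points
$p_l\in V$. Then $F\ne\emptyset$. Moreover, for $y\in\R^n$ and
$y^+=P_F(y)$, there are $w_l\in N_{K_l}(p_l)$ with
$\sum_l\|w_l\|\le\kappa\|y-y^+\|$ and
\begin{equation}\label{eq:identity}
\langle y-y^+,z-y^+\rangle=\sum_l\langle w_l,z-p_l\rangle
\quad\mbox{for all }z\in\R^n.
\end{equation}
\end{lem}

\begin{proof}
Let $a_l$ be the normals of the cuts. Consider vectors
$w_l=\lambda_la_l$, with $\lambda_l\ge0$ for a halfspace and
$\lambda_l\in\R$ for a hyperplane. In both cases $w_l\in N_{K_l}(p_l)$.
If $F$ were empty, Farkas' lemma would give such vectors with
$\sum_lw_l=0$ and $\sum_l\langle w_l,p_l\rangle<0$, contrary to
\eqref{eq:normals}. So $y^+$ exists, and the KKT conditions give such
vectors with
\[
y-y^+=\sum_lw_l\quad\mbox{and}\quad
\langle w_l,y^+-p_l\rangle=0\mbox{ for each }l.
\]
These equations give \eqref{eq:identity}, and \eqref{eq:normals} gives
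the bound on $\sum_l\|w_l\|$.
\end{proof}

We can now prove \cite[Theorem 3.8]{Pan15b}. Linear convergence is
understood there as a bound by a geometric sequence, which is
\eqref{eq:R} below. Inequality \eqref{eq:Q} is Q-linear convergence in
the strict sense.

\begin{thm}\label{thm:main}(Local linear convergence)
Let $K_1,\dots,K_m$ be super-regular at $x^*\in K$, with $\eta>0$. Let
$\beta\ge1$ be any constant satisfying \eqref{eq:metric}; one exists by
Lemma \ref{lem:normals}. For all $x_0$ near enough to $x^*$, and for all
choices made in Algorithm \ref{alg:basic}, the iterates are well defined
and converge to some $\bar x\in K$. For all $i\ge0$,
\begin{align}
\|x_i-\bar x\|&\le4m\beta\Big(1-\frac1{2m\beta^2}\Big)^{i/2}d(x_0,K),
\label{eq:R}\\
\|x_{i+1}-\bar x\|&\le\Big(1-\frac1{32m^3\beta^4}\Big)^{1/2}
\|x_i-\bar x\|.\label{eq:Q}
\end{align}
\end{thm}

\begin{proof}
Take $\kappa$ and $V$ as in Lemma \ref{lem:normals}, and set
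\[
R:=4m\beta^2\quad\mbox{and}\quad\delta:=\frac1{8m\kappa(R+1)}.
\]
Shrink $V$ so that \eqref{eq:super} holds for every $K_l$. In iteration
$i$, write
\[
s_j:=\|y_j-y_{j-1}\|,\qquad L_i:=s_1+\dots+s_m,\qquad d_i:=d(x_i,K).
\]
A base point $p$ used in $F_j$ is a nearest point to some $y_k$, $k<j$,
in a set containing $K$. Hence
\begin{equation}\label{eq:base}
\|p-z\|\le\|p-y_k\|+\|y_k-z\|\le2\|y_k-z\|\quad\mbox{for all }z\in K.
\end{equation}

\textbf{Step 1: An iteration that starts near $x^*$ stays near $x^*$.}
Suppose that $y_0,\dots,y_{j-1}\in\B(x^*,r)$ and $\B(x^*,2r)\subset V$.
By \eqref{eq:base}, the base points of $F_j$ lie in $\B(x^*,2r)$, so
$y_j$ exists by Lemma \ref{lem:step}. Taking $z=y=y_{j-1}$ in
\eqref{eq:identity} gives $s_j^2\le\kappa s_j\cdot3r$, so
$y_j\in\B(x^*,4\kappa r)$. By induction, if $x_i$ is near $x^*$, then all
$y_j$ exist and lie within $(4\kappa)^m\|x_i-x^*\|$ of $x^*$.

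We can therefore fix a neighborhood $U$ of $x^*$, on which
\eqref{eq:metric} holds, such that whenever $x_i\in U$, iteration $i$ is
well defined and $V$ contains its base points and the ball
$\B(x_i,RL_i)$.

\textbf{Step 2: If $x_i\in U$, then $d_i\le\beta L_i$ and}
\begin{equation}\label{eq:fejer}
\|x_{i+1}-z\|^2\le\|x_i-z\|^2-\frac{L_i^2}{2m}
\quad\mbox{for all }z\in K\cap\B(x_i,RL_i).
\end{equation}
Each $l$ belongs to some $S_j$, and then $y_j$ lies in the cut for $K_l$
generated at $y_{j-1}$. By \eqref{eq:cut}, $d(y_{j-1},K_l)\le s_j$. Thus
$d(x_i,K_l)\le L_i$ for all $l$, and \eqref{eq:metric} gives
$d_i\le\beta L_i$.

Now let $z\in K\cap\B(x_i,RL_i)$. By \eqref{eq:base}, every base point is
within $2(R+1)L_i$ of $z$. Applying \eqref{eq:super} to each term of
\eqref{eq:identity}, we get
\[
\langle y_{j-1}-y_j,z-y_j\rangle
\le\delta\cdot\kappa s_j\cdot2(R+1)L_i=\frac{s_jL_i}{4m}.
\]
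Consequently,
\[
\|y_j-z\|^2-\|y_{j-1}-z\|^2
=-s_j^2+2\langle y_{j-1}-y_j,z-y_j\rangle
\le-s_j^2+\frac{s_jL_i}{2m}.
\]
Sum over $j$ and use $\sum_js_j^2\ge L_i^2/m$ to obtain \eqref{eq:fejer}.

\textbf{Step 3: Convergence.}
Let $x_i\in U$. Since $d_i\le\beta L_i\le RL_i$, we may take
$z\in P_K(x_i)$ in \eqref{eq:fejer}. This gives $d_{i+1}\le d_i$ and
\begin{equation}\label{eq:decrease}
\frac{d_i^2}{2m\beta^2}\le\frac{L_i^2}{2m}\le d_i^2-d_{i+1}^2
\le2\beta L_i(d_i-d_{i+1}).
\end{equation}
Therefore
\begin{equation}\label{eq:length}
\|x_{i+1}-x_i\|\le L_i\le4m\beta(d_i-d_{i+1}).
\end{equation}
Let $x_0$ be so near $x^*$ that $\B(x_0,4m\beta d_0)\subset U$. The right
side of \eqref{eq:length} telescopes, so by induction all $x_i$ lie in
this ball, and $\sum_iL_i<\infty$. Hence $x_i$ converges to a point
$\bar x$, which lies in $K$ because $d_i\le\beta L_i\to0$. Summing
\eqref{eq:length} from $i$ onward gives
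\begin{equation}\label{eq:tail}
\|x_i-\bar x\|\le4m\beta d_i\le RL_i.
\end{equation}
Together with \eqref{eq:decrease}, this proves \eqref{eq:R}. It also
allows the choice $z=\bar x$ in \eqref{eq:fejer}, and substituting
$L_i\ge\|x_i-\bar x\|/R$ there proves \eqref{eq:Q}.
\end{proof}

\begin{rem}(On the rate)
For the same $\beta$, the rate $\rho$ in the proof in \cite{Pan15b}
satisfies $1-\rho^2<(m-1)/(m^3\beta^2)$. The rate in \eqref{eq:R} has
$1-\rho^2=1/(2m\beta^2)$, which is better for every $m$.
\end{rem}

\begin{rem}(Single cuts)
If no $F_j$ uses more than one cut, then the conclusion of Lemma
\ref{lem:step} holds with $\kappa=1$, whatever the value of $\eta$. The
proof then needs only super-regularity and \eqref{eq:metric}. This
recovers the statement on the MAP in \cite[Remark 3.9]{Pan15b}.
\end{rem}

\section{On the connection with the Newton method}\label{sec:newton}

In \cite[Theorem 4.5]{Pan15b}, the linear convergence theorem is used to
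claim that mass projection converges superlinearly when each set is a
manifold or has at most one unit normal at each point. As stated, this
claim overlooks that the cut for $K_l$ is all of $\R^n$ when
$x_i\in K_l$.

\begin{example}(Mass projection can be only linear)
Let $K_1$ and $K_2$ be lines through the origin of $\R^2$ meeting at an
angle $\theta\in(0,\pi/2)$. They are manifolds with linearly regular
intersection. If $x_i\ne0$ lies on one line, then the two cuts are $\R^2$
and the other line. So from any $x_0\in K_1\setminus\{0\}$, the iterates
alternate between the lines, and $\|x_{i+1}\|=\|x_i\|\cos\theta$ for all
$i$.
\end{example}

Pang's computation does apply if this behavior is excluded and the
manifolds have codimension at most one. We record it in a short form.

\begin{prop}(Superlinear and quadratic convergence)
In Theorem \ref{thm:main}, let the iterates come from mass projection.
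Suppose that for each $l$,
\begin{enumerate}
\item $K_l$ is super-regular at $\bar x$, and $N_{K_l}(\bar x)$ lies in a
line if $K_l$ is a manifold and in a ray otherwise;
\item for all large $i$, $x_i\in K_l$ implies $x_{i+1}\in K_l$.
\end{enumerate}
Then the convergence is superlinear. It is quadratic if there is also a
constant $M$ with $\langle v,p-\bar x\rangle\le M\|p-\bar x\|^2$ for all
$l$, all $p\in K_l$ near $\bar x$ and all unit vectors $v\in N_{K_l}(p)$.
\end{prop}

\begin{proof}
Translate so that $\bar x=0$. An iterate in $K$ never moves again, so
assume there is none. For large $i$, let $K_l$ be a set farthest from
$x_{i+1}$. By (2), neither $x_i$ nor $x_{i+1}$ is in $K_l$. Let $p,p^+$
be the base points of their cuts for $K_l$, and let $v,v^+$ be the
normals scaled to unit length. By \eqref{eq:base}, $\|p\|\le2\|x_i\|$ and
$\|p^+\|\le2\|x_{i+1}\|$.

If $K_l$ is a manifold, choose the sign of $v$ so that
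$\langle v,v^+\rangle\ge0$. In all cases
$\langle v,x_{i+1}\rangle\le\langle v,p\rangle$. By (1) and the closed
graph of $N_{K_l}$, the vectors $v$ and $v^+$ are within $o(1)$ of the
same unit vector of $N_{K_l}(0)$. Super-regularity at $0$ thus gives
$\langle v,p\rangle\le o(\|p\|)$ and
$\langle v^+,-p^+\rangle\le o(\|p^+\|)$. By \eqref{eq:tail} and
\eqref{eq:metric},
\[
\frac{\|x_{i+1}\|}{R}\le d(x_{i+1},K_l)
=\langle v^+,x_{i+1}-p^+\rangle
\le\langle v,p\rangle+o(\|x_{i+1}\|).
\]
So $\|x_{i+1}\|\le2R\langle v,p\rangle$ for large $i$, and both claims
follow.
\end{proof}

\section{Conclusion}

A single QP step may move away from a feasible point when the sets are
not convex. Near a linearly regular intersection of super-regular sets,
however, a full iteration moves closer to every feasible point within a
fixed multiple of its path length. These points include both the nearest
feasible point and the limit of the iterates. The first gives
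convergence, and the second makes the convergence Q-linear.

\begin{thebibliography}{ABRS10}

\bibitem[ABRS10]{ABRS10}
H. Attouch, J. Bolte, P. Redont and A. Soubeyran, \emph{Proximal
alternating minimization and projection methods for nonconvex problems:
An approach based on the Kurdyka--{\L}ojasiewicz inequality}, Math. Oper.
Res. \textbf{35} (2010), 438--457.

\bibitem[BB96]{BB96}
H.H. Bauschke and J.M. Borwein, \emph{On projection algorithms for
solving convex feasibility problems}, SIAM Rev. \textbf{38} (1996),
367--426.

\bibitem[DL18]{DL18}
D. Drusvyatskiy and A.S. Lewis, \emph{Inexact alternating projections on
nonconvex sets}, arXiv:1811.01298 (2018).

\bibitem[DP19]{DP19}
M.N. Dao and H.M. Phan, \emph{Linear convergence of projection
algorithms}, Math. Oper. Res. \textbf{44} (2019). Numbering as in
arXiv:1609.00341.

\bibitem[GPR67]{GPR67}
L.G. Gubin, B.T. Polyak and E.V. Raik, \emph{The method of projections
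for finding the common point of convex sets}, USSR Comput. Math. Math.
Phys. \textbf{7} (1967), no.~6, 1--24.

\bibitem[HL13]{HL13}
R. Hesse and D.R. Luke, \emph{Nonconvex notions of regularity and
convergence of fundamental algorithms for feasibility problems}, SIAM J.
Optim. \textbf{23} (2013), 2397--2419.

\bibitem[Iof00]{Iof00}
A.D. Ioffe, \emph{Metric regularity and subdifferential calculus},
Russian Math. Surveys \textbf{55} (2000), 501--558.

\bibitem[Kru06]{Kru06}
A.Y. Kruger, \emph{About regularity of collections of sets}, Set-Valued
Anal. \textbf{14} (2006), 187--206.

\bibitem[LLM09]{LLM09}
A.S. Lewis, D.R. Luke and J. Malick, \emph{Local linear convergence for
alternating and averaged nonconvex projections}, Found. Comput. Math.
\textbf{9} (2009), 485--513.

\bibitem[Pan15a]{Pan15a}
C.H.J. Pang, \emph{Set intersection problems: Supporting hyperplanes and
quadratic programming}, Math. Program. \textbf{149} (2015), 329--359.

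\bibitem[Pan15b]{Pan15b}
C.H.J. Pang, \emph{Nonconvex set intersection problems: From projection
methods to the Newton method for super-regular sets}, arXiv:1506.08246
(2015).

\bibitem[RW98]{RW98}
R.T. Rockafellar and R.J.-B. Wets, \emph{Variational Analysis}, Springer,
Berlin, 1998.

\end{thebibliography}
\end{document}
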